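# Exploding Gradients in Hamiltonian Deep Graph Networks: A Grothendieck Criterion and Its Chebyshev Exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative port-Hamiltonian Deep Graph Networks preserve energy, yet their sensitivities have been seen to grow exponentially with depth. We ask which weights cause this growth. For the tanh activation, we attach periodic trajectories to each strict local maximum of a bilinear form on sign vectors, and compute their growth rates at large amplitude. These trajectories are exponentially unstable unless the local maximum attains the value of Grothendieck's semidefinite relaxation. Discretization makes them unstable in all cases, so almost all weights have exploding gradients on every graph and at every step size. In continuous time there are exceptions, which we classify on rings in width two: they are exactly the Chebyshev filters. Those that pass messages have at most linear growth until the signal has crossed the graph, for all inputs. This rate is attained between distant nodes.

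## 1 Introduction

Graph networks derived from differential equations aim to carry information across many hops by choosing dynamics that do not dissipate it. The port-Hamiltonian Deep Graph Network (PH-DGN) of Heilig et al. (2025) does so with a conserved energy, building on the Hamiltonian networks of Galimberti et al. (2023).

Conservation is meant to prevent vanishing gradients. Its effect on exploding gradients is less clear. The Jacobian of the PH-DGN vector field has imaginary spectrum at every point. Nevertheless, Figure 2(c) of Heilig et al. suggests exponential growth for random weights, and their Theorem A.1 gives an exponential upper bound. An upper bound cannot tell whether the growth persists, or whether its cause is the graph, the weights or the integrator. We therefore ask: *for which weights and graphs does a conservative PH-DGN have exponentially growing gradients?*

This paper has four contributions. (i) We give a criterion for explosion, valid for any graph and width, in terms of the Grothendieck relaxation of one matrix. (ii) We prove that the discretized network explodes for almost all weights, on every graph and at every step size. (iii) We prove explosion in continuous time for generic weights on rings, for weak message passing on any graph with an edge, and for wide Gaussian weights on regular graphs. (iv) We find all width-two weights that avoid explosion on rings, and prove a sharp linear bound on their long-range sensitivity.

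## 2 Gradient Growth in Hamiltonian Deep Graph Networks

Consider an undirected graph on $n$ nodes, with states $x_u=(p_u,q_u)\in\mathbb R^d$ and $m=d/2$. Let $A$ be the adjacency matrix (sum aggregation) or its GCN normalization. As in the implemented PH-DGN, the activation is $\tanh$, and the weights $W_p,W_q,V_p,V_q\in\mathbb R^{m\times m}$ are shared across layers. Set

$$M_q=I\otimes W_q+A\otimes V_q,\qquad M_p=I\otimes W_p+A\otimes V_p .$$

With pre-activations $r=M_qq+b_q$ and $s=M_pp+b_p$, the conservative dynamics are

$$\dot p=-M_q^\top\tanh r,\qquad \dot q=M_p^\top\tanh s. \tag{1}$$

Hence

$$\dot r=K\tanh s,\qquad \dot s=-K^\top\tanh r,\qquad K=M_qM_p^\top. \tag{2}$$

Step size $\epsilon>0$ refers to the Symplectic Euler layers (Appendix A.1), and $\epsilon=0$ refers to the flow. The *exponent* of an input is

$$\limsup_{T\to\infty}\frac1T\log\left\|\frac{\partial x(T)}{\partial x(0)}\right\|.$$

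The network *explodes* if some input has a positive exponent.

**Memories and their gain.** Following the associative memories of Kosko (1988), call a pair $\alpha,\gamma\in\{\pm1\}^{nm}$ a *memory* of $K$ if all the numbers

$$D_i=\alpha_i(K\gamma)_i,\qquad E_j=\gamma_j(K^\top\alpha)_j$$

are positive. Equivalently, the pair is a strict local maximum of the *value* $\alpha^\top K\gamma$. We regard $D$ and $E$ as diagonal matrices and define the *gain* by $\mu=\|D^{-1/2}KE^{-1/2}\|_2$.

Grothendieck's relaxation is

$$\mathrm{SDP}(K)=\max\sum_{i,j}K_{ij}\langle v_i,w_j\rangle,$$

taken over vectors of norm at most one. Since $\operatorname{tr}D=\operatorname{tr}E=\alpha^\top K\gamma$, the Cauchy–Schwarz inequality gives

$$\mu\ \ge\ \frac{\mathrm{SDP}(K)}{\alpha^\top K\gamma}\ \ge\ 1. \tag{3}$$

To include the discretization, put

$$g_0(v)=\frac1v,\qquad g_\epsilon(v)=\frac\epsilon2\sum_{k\in\mathbb Z}\operatorname{sech}^2(k\epsilon v),\qquad \mu_\epsilon=\big\|g_\epsilon(D)^{1/2}K\,g_\epsilon(E)^{1/2}\big\|_2 .$$

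**Theorem 2.1.** *Suppose that $b_q\in\operatorname{ran}M_q$ and $b_p\in\operatorname{ran}M_p$. Fix a memory and $\epsilon\ge0$. For every large $\tau$, with $\tau\in\epsilon(\mathbb N+\frac12)$ if $\epsilon>0$, some input has a $4\tau$-periodic trajectory with exponent*

$$\frac{\operatorname{arccosh}\mu_\epsilon+o(1)}{\tau}\qquad(\tau\to\infty).$$

*In particular, the flow explodes unless every memory has value $\mathrm{SDP}(K)$.*

The proof is in Appendix B.1. The hypothesis on the biases holds if they vanish, or if $M_p$ and $M_q$ are invertible. Two memories with different values already force explosion. The gain is scale invariant, so shrinking all weights slows this growth without removing it.

**Discretized networks almost always explode.** The Fourier transform of $\operatorname{sech}^2$ is positive. This forces $\mu_\epsilon>\mu\ge1$ whenever $\epsilon>0$.

**Theorem 2.2.** *For Lebesgue-almost all weights, the network explodes for all biases, on every graph, with either aggregation, and at every step size $\epsilon>0$.*

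The proof is in Appendix B.2. When $\mu=1$, the excess $\mu_\epsilon-1$ is exponentially small in $1/\epsilon$. It therefore matters whether the flow itself explodes.

**Theorem 2.3.** *For almost all weights, all biases and either aggregation, the flow explodes:*

*(a) on any given graph with an edge, once $V_p$ and $V_q$ are multiplied by a sufficiently small $\eta\ne0$;*

*(b) on every ring whose length is divisible by a power of two larger than $8d$.*

The proof is in Appendix B.3.

**The exceptional weights.** For $d=2$ we have $K=\beta(A)$, where

$$\beta(\lambda)=(W_q+\lambda V_q)(W_p+\lambda V_p).$$

Call $\beta$ *Chebyshev* if it is a multiple of $1$, $\lambda$ or $\lambda^2-2$. These are the first three Chebyshev polynomials for the interval $[-2,2]$.

**Theorem 2.4.** *Consider the flow with $d=2$ and sum aggregation.*

*(a) If $\beta$ is Chebyshev, there is a constant $C$, depending only on the weights, such that*

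$$\left\|\frac{\partial x_u(T)}{\partial x_v(0)}\right\|\le C(1+T)^2$$

*on every line and ring, for all nodes, biases, inputs and $T\ge0$.*

*(b) If $\beta$ is not Chebyshev, the flow with zero biases explodes on every ring whose length is a sufficiently large multiple of $8$.*

*(c) If $\beta$ is Chebyshev and nonconstant, the flow with zero biases explodes on the complete graph with four nodes.*

The proof is in Appendix B.4. Thus, in width two with zero biases, a nonconstant filter can avoid explosion on all graphs of maximum degree two, but never on all graphs of maximum degree three. Part (a) holds because Chebyshev weights turn PH-DGN into an integrable lattice, the Schur flow (Appendix A.2).

## 3 Case Studies

We now treat, by proof, two settings suggested by the experiments of Heilig et al.

### 3.1 Random Weights

**Setup.** Their sensitivity experiment uses random weights on the 3-regular Carbon-60 graph. We take any regular graph and either aggregation. The weight entries are independent centered Gaussians, with one positive variance for the $W$'s and one for the $V$'s.

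**Results.** At large width, explosion does not depend on the integrator.

**Theorem 3.1.** *With probability tending to one as $d\to\infty$, at a rate independent of the graph, $K$ has a memory of gain at least $1.16$ and the flow explodes for all biases.*

The proof is in Appendix B.5.

### 3.2 Graph Transfer

**Setup.** Their transfer task includes lines and rings. We consider the flow on these graphs, with $n$ nodes, $d=2$ and sum aggregation.

**Results.** Avoiding explosion is compatible with strong long-range influence.

**Theorem 3.2.** *If $\beta$ is Chebyshev and nonconstant, then for all nodes, biases and inputs,*

$$\left\|\frac{\partial x_u(T)}{\partial x_v(0)}\right\|\le C(1+T)\Big(1+\frac Tn\Big),$$

*where $C$ depends only on the weights.*

*For $W_p=V_q=1$, $W_q=V_p=0$ and zero biases, there are $c,C'>0$ with the following property. For all large $T$ and $n\ge C'T$, some input and some nodes $u,v$ at distance at least $cT$ satisfy $\|\partial x_u(T)/\partial x_v(0)\|\ge cT$.*

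The proof is in Appendix B.6. The lower bound comes from a soliton: perturbing the source changes its speed, and the resulting displacement grows with the distance travelled.

## 4 Related works

**Gradients of Hamiltonian networks.** Galimberti et al. (2023) prove a non-vanishing lower bound and an exponential upper bound. They also show that the planar system $\dot y=cJ\tanh y$ has unbounded sensitivity. This is the case of constant $\beta$, so its growth is only polynomial. We know of no earlier exponential lower bound or classification for these networks.

**Games and relaxations.** Equation (2) is the replicator equation of a zero-sum network game with binary actions, written in log-odds. Studying such equations through a piecewise linear limit is an established idea (Alishah et al., 2020). Biggar and Papadimitriou (2026) use best-response dynamics to give a spectral test for attracting cycles. Building periodic orbits by reflection is also classical (Devaney, 1976). Ramanathan et al. (2014) show that, for an optimal sign pair, $\mu=1$ characterizes the XOR games with no quantum advantage. Theorem 2.1 gives their quantity a dynamical meaning.

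**Integrable lattices.** The Schur flow (Ammar and Gragg, 1994) is the defocusing form of the self-dual network of Hirota (1973). Its solitons, its solution by QR factorization and the associated Jacobi matrices (Killip and Nenciu, 2004) are known, and we rederive the formulas we need. For the related Toda lattice, Islambekov et al. (2012) prove sensitivity bounds that are exponential inside the light cone. Bessonov and Gubkin (2024) treat stability of the Ablowitz–Ladik equation for square-summable data. Zhang (2026) uses minors of Jacobi exponentials to study well-posedness. Our linear bound holds for arbitrary data. Its proof uses non-colliding paths (Karlin and McGregor, 1959) and cluster swapping (Sheffield, 2005).

## 5 Conclusions

A conservative PH-DGN explodes whenever a memory of its coupling matrix falls short of the Grothendieck value. After discretization, any memory suffices. On rings in width two with zero biases, the flow avoids explosion exactly for Chebyshev weights.

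The explosion results concern worst-case inputs, which we construct at large amplitude. We do not prove that a set of inputs of positive measure has positive exponent. The exceptional weights in higher width remain unclassified.

## A Additional Details

### A.1 Discretization

The Symplectic Euler layers are

$$p^{\ell+1}=p^\ell-\epsilon M_q^\top\tanh r^\ell,\qquad q^{\ell+1}=q^\ell+\epsilon M_p^\top\tanh s^{\ell+1},$$

and depth $\ell$ corresponds to $T=\ell\epsilon$. We place $r^\ell$ at time $\ell\epsilon$ and $s^\ell$ at time $(\ell-\frac12)\epsilon$. For $\epsilon>0$, an integral of a function of $r$ or $s$ will mean $\epsilon$ times its sum over the corresponding grid. With this convention, the integral form of (2) holds for all $\epsilon\ge0$.

### A.2 The Schur Flow

The Schur flow is

$$\dot\xi_k=a_{k+1}-a_{k-1},\qquad a_k=\tanh\xi_k,\qquad k\in\mathbb Z. \tag{4}$$

The functions $y_k(t)=\int_0^ta_k$ solve

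$$\dot y_k=\tanh\big(\xi_k(0)+y_{k+1}-y_{k-1}\big),$$

which is a globally Lipschitz equation in $\ell^\infty$ for any real initial data. Gronwall's inequality with exponential weights gives

$$|\partial y_k(t)/\partial\xi_l(0)|\le t\,e^{4t-|k-l|}. \tag{5}$$

Since $\tanh$ and its first two derivatives are bounded, the same argument gives *locality*. Changing the data, or freezing some $a_i$, at distance greater than $R$ from $l$ changes $\partial y_k(t)/\partial\xi_l(0)$ by at most $Ce^{Ct-R}$.

**Proposition A.1.** *There is an absolute constant $C$ such that, for all initial data, all $k,l$ and all $t\ge0$,*

$$|\partial y_k(t)/\partial\xi_l(0)|\le C(1+t).$$

The proof is in Appendix B.7.

## B Proofs

### B.1 Proof of Theorem 2.1

Since $\tanh$ is odd, we may change the signs of coordinates in (2) and assume $\alpha=\gamma=\mathbf 1$. The row and column sums of $K$ are then $D_i$ and $E_j$.

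**The orbit.** Let $\mathcal C$ be the closed convex set of continuous functions (or grid functions) on $[0,\tau]$ satisfying

$$|r_i(t)-D_it|\le\tfrac12D_it,\qquad |s_j(t)-E_j(\tau-t)|\le\tfrac12E_j(\tau-t).$$

Map $(r,s)\in\mathcal C$ to

$$\tilde r(t)=K\int_0^t\tanh s,\qquad \tilde s(t)=K^\top\int_t^\tau\tanh r .$$

On $\mathcal C$ we have $0\le1-\tanh s_j(t)\le2e^{-E_j(\tau-t)}$. This bound increases in $t$. Its mean over $(0,t)$ is therefore at most its mean over $(0,\tau)$, which is $O(1/\tau)$. Together with the symmetric argument, this gives

$$\tilde r_i(t)=\big(D_i+O(1/\tau)\big)t,\qquad \tilde s_j(t)=\big(E_j+O(1/\tau)\big)(\tau-t). \tag{6}$$

For large $\tau$ the map sends $\mathcal C$ into itself. It is continuous and its image is uniformly Lipschitz, so Schauder's theorem gives a fixed point. This point solves (2), satisfies (6), and has $r(0)=0$ and $s(\tau)=0$.

Extend $r$ to be odd about $0$ and even about $\tau$. Extend $s$ to be even about $0$ and odd about $\tau$. The result is a solution for all times, with $(r,s)(t+2\tau)=-(r,s)(t)$.

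The initial value of $r$ is zero, and that of $s$ lies in $\operatorname{ran}K^\top\subseteq\operatorname{ran}M_p$. By the hypothesis on the biases, some input $(p,q)$ produces this solution. Its increments change sign after time $2\tau$, so its trajectory is $4\tau$-periodic.

**The monodromy.** The linearization of (2) is

$$\dot z=K\operatorname{diag}(\operatorname{sech}^2s)\,w,\qquad \dot w=-K^\top\operatorname{diag}(\operatorname{sech}^2r)\,z,$$

and has period $2\tau$. On $[-\tau/2,\tau/2]$, (6) and dominated convergence give

$$\int\operatorname{sech}^2s_j\to0,\qquad \int\operatorname{sech}^2r_i\to2g_\epsilon(D_i).$$

The coefficients have bounded integrals, so Gronwall's inequality bounds the propagator. Consequently, for unit initial data, $z$ changes by $o(1)$ and $w$ changes by $-2K^\top g_\epsilon(D)z+o(1)$. On $[\tau/2,3\tau/2]$ the roles are exchanged. The propagator $\Phi_\tau$ over one period thus converges to

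$$\begin{pmatrix}I&2Kg_\epsilon(E)\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-2K^\top g_\epsilon(D)&I\end{pmatrix}.$$

Conjugate by $\operatorname{diag}(g_\epsilon(D),g_\epsilon(E))^{1/2}$, and take a singular value decomposition of $g_\epsilon(D)^{1/2}Kg_\epsilon(E)^{1/2}$. The limit splits into one $2\times2$ block for each singular value $\sigma$, with determinant $1$ and trace $2-4\sigma^2$. We have $\mu_\epsilon\ge1$ by (3) and (7) below. The spectral radius of $\Phi_\tau$ therefore tends to

$$\Big(\mu_\epsilon+\sqrt{\mu_\epsilon^2-1}\Big)^2=e^{2\operatorname{arccosh}\mu_\epsilon}.$$

An eigenvector with eigenvalue other than $1$ lies in the complexified range of $\Phi_\tau-I$. This range is contained in $\operatorname{ran}M_q\times\operatorname{ran}M_p$, a subspace preserved by the linearization. Every growing mode thus comes from a variation of the input. Conversely, by (1), variations of $(p,q)$ are integrals of bounded multiples of $(z,w)$. The two exponents therefore agree. ∎

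### B.2 Proof of Theorem 2.2

For sign vectors $\alpha,\gamma$, the entries of $K\gamma$ and $K^\top\alpha$ are polynomials in the weights. So are $\det M_p$ and $\det M_q$. None vanishes at $W_p=W_q=I$, $V_p=V_q=0$.

There are countably many graphs. Hence almost all weights make all these quantities nonzero for every graph and both aggregations. Call such weights *generic*. For them, any maximizer of $\alpha^\top K\gamma$ is a memory, and Theorem 2.1 applies with any biases.

The Fourier transform of $\operatorname{sech}^2$ is $\pi\omega/\sinh(\pi\omega/2)$. Poisson summation gives

$$g_\epsilon(v)=\frac1v\Big(1+2\sum_{j\ge1}\frac{\theta_j}{\sinh\theta_j}\Big)>\frac1v,\qquad \theta_j=\frac{\pi^2j}{\epsilon v}. \tag{7}$$

Thus $D^{-1/2}KE^{-1/2}$ is obtained from the matrix defining $\mu_\epsilon$ by multiplying on both sides by strict contractions. It follows that $\mu_\epsilon>\mu\ge1$. ∎

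### B.3 Proof of Theorem 2.3

Take generic weights.

**(a)** Let $(\alpha_0,\gamma_0)$ be a memory of $W_qW_p^\top$, with value $c_0$. After removing another null set of weights, we may assume

$$c_1=\alpha_0^\top(W_qV_p^\top+V_qW_p^\top)\gamma_0\ne0.$$

For small $\eta$, the matrices $M_p,M_q$ are invertible, and $(\chi\otimes\alpha_0,\chi\otimes\gamma_0)$ is a memory for every $\chi\in\{\pm1\}^n$. Its value is $nc_0+\eta c_1\chi^\top A\chi+O(\eta^2)$. Since the graph has an edge, $\chi^\top A\chi$ is not constant. So two memories have different values, and (3) gives a gain above one.

**(b)** On rings, GCN aggregation is sum aggregation after an invertible linear change of the weights. We therefore consider sum aggregation. Repeating a memory periodically on a longer ring does not decrease its gain. It thus suffices to treat a power of two $n>8d$.

Maximize $\alpha^\top K\gamma$ among sign pairs with $\alpha_{u+n/2}=-\alpha_u$ and $\gamma_{u+n/2}=-\gamma_u$. The vectors $K\gamma$ and $K^\top\alpha$ have the same symmetry and no zero entries. The maximizer is therefore a memory. Suppose its gain is one. Then

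$$\mathcal Q=\begin{pmatrix}D&-K\\-K^\top&E\end{pmatrix}\succeq0.$$

Any rotation $(\alpha',\gamma')$ of the memory has the same value. The quadratic form of $\mathcal Q$ vanishes on it, so $K\gamma'=D\alpha'$ and $K^\top\alpha'=E\gamma'$. Hence the rotated memory has the same matrices $D$ and $E$. This means that $D=I\otimes D_0$ and $E=I\otimes E_0$.

Put $K(\lambda)=(W_q+\lambda V_q)(W_p+\lambda V_p)^\top$ and

$$f(\lambda)=\det\begin{pmatrix}D_0&-K(\lambda)\\-K(\lambda)^\top&E_0\end{pmatrix}.$$

This polynomial has degree $2d$ whenever $V_p$ and $V_q$ are invertible, which holds almost everywhere.

Take the Fourier transform of $\mathcal Q(\alpha,\gamma)=0$. It shows that $f(\zeta+\zeta^{-1})=0$ whenever $\zeta^n=1$ and $\sum_u\alpha_u\zeta^u\ne0$. By antiperiodicity, the latter sum is nonzero at some primitive $n$-th root of unity. Its coefficients are integer vectors, so by Galois conjugation it is nonzero at all of them. Hence $f$ has $n/4>2d$ distinct zeros, a contradiction. ∎

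### B.4 Proof of Theorem 2.4

**(a)** If $K=0$, then $r$ and $s$ are constant and the claim follows from (1). Otherwise, extend $r$ and $s$ to $\mathbb Z$. For a ring, extend them periodically. For a line, extend them to be odd about $0$ and $n+1$. In both cases the extension solves (2) with

$$K=c(S^j+S^{-j}),\qquad j\in\{0,1,2\},$$

where $S$ is the shift. Rescaling time, and replacing $s$ by $-s$ if necessary, makes $c=1$. For each $u$, the two-sided sequence

$$(\xi_0,\xi_1,\xi_2,\xi_3,\xi_4,\dots)=(r_u,\ s_{u+j},\ -r_{u+2j},\ -s_{u+3j},\ r_{u+4j},\dots) \tag{8}$$

then solves (4).

By (1), the increments of $p$ and $q$ are $-M_q^\top\int\tanh r$ and $M_p^\top\int\tanh s$. Each entry of these integrals is some $\pm y_k$. The matrices $M_p,M_q$ have at most three nonzero entries in each row and column. It therefore suffices to bound

$$\sum_l|\partial y_k(T)/\partial\xi_l(0)|,$$

where $l$ runs over the copies in (8) of one initial pre-activation.

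By (5), the copies with $|k-l|>4T$ contribute $O(T)$. Each of the $O(1+T)$ other copies contributes $O(1+T)$ by Proposition A.1. This proves (a).

**(b)** A sign eigenvector $\chi$ of $K$ with eigenvalue $\beta_0\ne0$ gives a memory $(\operatorname{sign}(\beta_0)\chi,\chi)$ of gain $\|K\|_2/|\beta_0|$. The periodic patterns

$$(1,1,1,1),\qquad(1,1,-1,-1),\qquad(1,-1,1,-1)$$

have eigenvalues $\beta(2)$, $\beta(0)$ and $\beta(-2)$.

Normalize so that $\max_{[-2,2]}|\beta|=1$. Then $\|K\|_2\to1$ as $n\to\infty$. We are done unless all three eigenvalues lie in $\{0,\pm1\}$. In that case there are two possibilities.

- If $|\beta(0)|=1$, then $\beta'(0)=0$. So $\beta$ is a multiple of $1$, $\lambda^2-2$ or $\lambda^2-4$.
- If $\beta(0)=0$, then $\beta$ is a multiple of $\lambda$, $\lambda^2$ or $\lambda(\lambda\pm2)$.

The four non-Chebyshev cases have stencils $(1,0,\pm2,0,1)$ and $(1,\pm2,2,\pm2,1)$. Conjugating $K$ by one of the sign patterns above, and negating it if necessary, reduces to the plus signs. These operations preserve gains.

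On the ring of length $8$, take $\chi=(1,1,1,1,-1,-1,-1,-1)$. For the first stencil, $\chi_u(K\chi)_u=2$, while the row sums are $4$. For the second, $\chi_u(K\chi)_u\in\{2,6\}$, while the row sums are $8$. In both cases $(\chi,\chi)$ is a memory of smaller value than $(\mathbf1,\mathbf1)$. Its gain exceeds one, as do the gains of its periodic repetitions.

**(c)** Here $A$ has eigenvalues $3$ and $-1$, and $(1,1,-1,-1)$ is an eigenvector for $-1$. It gives gain $3$ for $\beta=\lambda$ and gain $7$ for $\beta=\lambda^2-2$. ∎

### B.5 Proof of Theorem 3.1

The weights are almost surely generic. Since $A\mathbf1=\lambda\mathbf1$ for some $\lambda$, both $K$ and $K^\top$ preserve the vectors that are constant across nodes. On these vectors $K$ acts, up to scale, as $XY^\top$, where $X,Y$ are independent $m\times m$ matrices with independent $N(0,1/m)$ entries.

A maximizing sign pair for $XY^\top$ is almost surely a memory. It lifts to a memory of $K$ with at least the same gain. We bound this gain using (3). All estimates below hold with probability tending to one.

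For a standard Gaussian matrix $G$, the Chevet–Gordon inequality (Gordon, 1985) states that

$$\mathbb E\max_{x\in\mathcal S,\,y\in\mathcal T}x^\top Gy\le\operatorname{rad}(\mathcal S)\,w(\mathcal T)+\operatorname{rad}(\mathcal T)\,w(\mathcal S).$$

Here $\operatorname{rad}$ is the largest Euclidean norm in the set, and $w$ is the Gaussian width.

Put $c=\sqrt{2/\pi}$. This inequality and Gaussian concentration show that $\mathcal T=Y^\top\{\pm1\}^m$ has radius at most $(1+c+o(1))\sqrt m$. Its width is $c$ times the sum of the row norms of $Y$, which is $(c+o(1))m$. Applying the inequality and concentration again, conditionally on $Y$, gives

$$\max_{\alpha,\gamma}\alpha^\top XY^\top\gamma\le\big(c(2+c)+o(1)\big)m<2.233\,m.$$

The empirical law of the squared singular values of $XY^\top$ converges to the Fuss–Catalan law, whose support is $[0,27/4]$ (Alexeev et al., 2010). So, for some fixed $\delta>0$, the top $k=\lfloor\delta m\rfloor$ singular values exceed $2.595$.

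By orthogonal invariance, the corresponding left and right singular subspaces are uniformly distributed. All rows of the two $m\times k$ singular vector matrices therefore have squared norm $(1+o(1))k/m$. Rescale these rows by a common factor and use them in the relaxation. This gives $\mathrm{SDP}(XY^\top)\ge2.594\,m$. Finally, $2.594/2.233>1.16$. ∎

### B.6 Proof of Theorem 3.2

**Upper bound.** When $j\in\{1,2\}$, the copies in the proof of Theorem 2.4(a) form at most two arithmetic progressions of step at least $n/2$. Only $O(1+T/n)$ of them satisfy $|k-l|\le4T$. The same proof therefore gives the stated bound.

**Lower bound.** Fix $\bar a\in(0,1)$. For $0<\tanh\kappa<\bar a$, define

$$\tanh2\phi=\frac{\tanh\kappa}{\bar a},\qquad \omega=(1-\bar a^2)\sinh2\kappa,\qquad \psi(x)=\frac12\log\frac{\cosh(x-\phi)}{\cosh(x+\phi)},$$

and put $F(x)=\psi(x+\kappa)-\psi(x-\kappa)$. Then

$$\tanh F(x)=\frac{-\sinh2\kappa\sinh2\phi}{\cosh2x+\cosh2\kappa\cosh2\phi},\qquad \psi'(x)=\frac{-\sinh2\phi}{\cosh2x+\cosh2\phi}.$$

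The addition formula and the choice of $\phi$ give $\tanh(\operatorname{artanh}\bar a+F)=\bar a+\omega\psi'$. Hence

$$\xi_k(t)=\operatorname{artanh}\bar a+F(\kappa k+\omega t)$$

solves (4).

Fix $\kappa$, and choose $k$ with $x=\kappa k+\omega T\in[1,1+\kappa]$. On this interval $F'>0$. Also $\omega'(\kappa)>\omega/\kappa$. So, for large $T$,

$$\partial_\kappa\xi_k(T)=(\omega'-\omega/\kappa)\,T\,F'(x)+O(1)\ge c_1T.$$

By the chain rule, the left side equals $\sum_lz_{kl}\,\partial_\kappa\xi_l(0)$, where $z_{kl}=\partial\xi_k(T)/\partial\xi_l(0)$. The sequence $\partial_\kappa\xi_l(0)$ is absolutely summable, and Proposition A.1 gives $|z_{kl}|\le C(1+T)$. Thus the terms outside some fixed interval contribute at most $c_1T/2$. Some $l$ in that interval has $|z_{kl}|\ge c_2T$, and $|k-l|=\omega T/\kappa+O(1)$.

For the stated weights, $s=p$ and $r=Aq$. Shift the indices so that $l$ is an $s$-site in (8). On a window of length $C''T$ around $l$, realize the soliton data by solving $q_{u+1}+q_{u-1}=r_u$ recursively. For large $C''$, locality and (5) show that the data and copies outside the window change the derivative by $o(1)$.

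In the network, this derivative is $\pm\partial p_k(T)/\partial p_l(0)$ or $\pm\partial(q_{k-1}+q_{k+1})(T)/\partial p_l(0)$. The claim follows. ∎

### B.7 Proof of Proposition A.1

By locality, it suffices to prove a uniform bound for the finite system on sites $1,\dots,N-1$. We take $N$ even, freeze $a_0=a_N=1$, and assume that $k$ and $l$ are far from the ends.

**Step 1: a determinant formula.** Put $\rho_i=\sqrt{1-a_i^2}$. On $\mathbb R^N$, let $R_j$ be the direct sum, over $i\equiv j\pmod 2$, of the blocks

$$\begin{pmatrix}a_i&\rho_i\\\rho_i&-a_i\end{pmatrix}\quad\text{on }(e_i,e_{i+1}),$$

evaluated at time zero. The blocks for $i=0$ and $i=N$ reduce to $-1$ on $e_1$ and $+1$ on $e_N$. Both $R_0$ and $R_1$ are symmetric involutions. They commute with $Z=R_0R_1+R_1R_0$, and $\|Z\|\le2$.

Let $Q(t)$ be the orthogonal factor in the QR factorization of $e^{tZ/2}$. Put $R_j(t)=Q^\top R_jQ$ and $Z(t)=Q^\top ZQ$. For $i\not\equiv j$, the matrix $R_j$ preserves $\mathcal F_i=\operatorname{span}(e_1,\dots,e_i)$. It therefore preserves $e^{tZ/2}\mathcal F_i=Q\mathcal F_i$. So $R_j(t)$ has the same block structure, and by continuity its $2\times2$ blocks remain traceless involutions.

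The skew-symmetric matrix $\Omega=Q^\top\dot Q$ has the same strictly lower part as $Z(t)/2$, and $\dot R_j=[R_j,\Omega]$. The block entries therefore obey

$$\dot a_i=\rho_iZ(t)_{i+1,i}=(1-a_i^2)(a_{i+1}-a_{i-1}).$$

This is (4), so these entries are the solution $a_i(t)$.

Let $P$ be the orthogonal projection onto $\mathcal F_k$, and let $R=R_{k+1}$, which commutes with $P$. Let $\Delta^\pm(t)$ be the determinant of the compression of $e^{tZ}$ to $\mathcal F_k\cap\ker(R\mp I)$. The logarithmic derivative of $\Delta^\pm$ is the trace of $Z$ against the orthogonal projection $QPQ^\top(I\pm R)/2$. Using $RZ=R_k+RR_kR$, we obtain

$$\frac d{dt}\log\frac{\Delta^+}{\Delta^-}=\operatorname{tr}[PR(t)Z(t)]=2\operatorname{tr}[PR_k(t)]=2a_k(t)-2\cdot\mathbf 1_{k\text{ even}}.$$

Hence

$$2\frac{\partial y_k(t)}{\partial\xi_l(0)}=\frac{\partial\log\Delta^+}{\partial\xi_l(0)}-\frac{\partial\log\Delta^-}{\partial\xi_l(0)}. \tag{9}$$

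**Step 2: four Jacobi matrices.** From now on, the $a_i$ are the initial values. Put $c_i=\sqrt{(1+a_i)/2}$ and $\bar c_i=\sqrt{(1-a_i)/2}$. Define

$$u_i^+=c_ie_i+\bar c_ie_{i+1}\quad(1\le i\le N),\qquad u_i^-=\bar c_ie_i-c_ie_{i+1}\quad(0\le i<N).$$

The vectors $u_i^\pm$ with $i\equiv j$ form an orthonormal basis of $\ker(R_j\mp I)$, of size $N/2$. In each of these four bases, $Z$ is tridiagonal. Its diagonal entry at $u_i^\pm$ is a fixed polynomial in $a_{i-1},a_i,a_{i+1}$. Its off-diagonal entries are positive:

$$\langle u_{i-1}^+,Zu_{i+1}^+\rangle=2\bar c_{i-1}\rho_ic_{i+1},\qquad \langle u_{i-1}^-,Zu_{i+1}^-\rangle=2c_{i-1}\rho_i\bar c_{i+1}. \tag{10}$$

Reindex each basis by $1,\dots,N/2$, and let $L^\pm$ be the two matrices belonging to $R$. Then $\Delta^\pm$ is a leading principal minor of $e^{tL^\pm}$, of some order $\nu^\pm$, with $|\nu^+-\nu^-|\le1$.

Write $\Delta_{X,Y}$ for the minor with rows $X$ and columns $Y$. Define the height function $h_X(i)=|X\cap[1,i]|$.

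The matrix of inner products between an even basis and an odd basis intertwines the two corresponding Jacobi matrices. It is bidiagonal and invertible, and has constant sign along each of its two diagonals. If these signs agree, let $B$ be this matrix. Otherwise, let $B$ be its inverse. Normalize the overall sign so that the diagonal of $B$ is positive. Naming the two Jacobi matrices $L,L'$ in the appropriate order, we have

$$LB=BL',\qquad \Delta_{X,Y}(B)\ge0,\qquad \Delta_{X,Y}(B)>0\ \Longrightarrow\ |h_X-h_Y|\le1. \tag{11}$$

For a nonnegative bidiagonal matrix, the claims on minors are immediate. In the other case they follow from Jacobi's identity for complementary minors.

**Step 3: non-colliding paths.** Let $L$ be one of the four matrices, and put $w_i=L_{i,i+1}\in(0,2]$. By the Karlin–McGregor formula, $\Delta_{X,Y}(e^{tL})$ is the total weight of the systems of non-colliding nearest-neighbor paths $(X_\theta)_{0\le\theta\le t}$ from $X$ to $Y$. A system has weight

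$$\exp\Big(\int_0^t\sum_{i\in X_\theta}L_{ii}\,d\theta\Big),$$

multiplied by $w_i$ for each jump across the edge $(i,i+1)$. Jump times are integrated against Lebesgue measure. We call the normalized measure a *bridge*.

Consider the bridge from $[\nu]=\{1,\dots,\nu\}$ to itself, and denote its total weight by $\Delta$. Let $U$ consist of the first $\nu$ columns of the identity, and set

$$\Pi(\theta)=e^{\theta L}U(U^\top e^{tL}U)^{-1}U^\top e^{(t-\theta)L}.$$

By Cauchy–Binet, $X_\theta$ is determinantal with kernel $\Pi(\theta)$. In particular, $0\le\Pi_{ii}\le1$. Also $|\Pi_{i,i+1}\Pi_{i+1,i}|\le\frac14$, because this product is minus a covariance of indicators.

Duhamel's formula gives $\delta\log\Delta=\int_0^t\operatorname{tr}[\Pi\,\delta L]\,d\theta$. Hence

$$0\le\frac{\partial\log\Delta}{\partial L_{ii}}\le t,\qquad J_i:=\frac{\partial\log\Delta}{\partial\log w_i}=\int_0^tw_i(\Pi_{i,i+1}+\Pi_{i+1,i})\,d\theta. \tag{12}$$

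The last integrand is the jump intensity across the edge, so it is nonnegative.

The mean height is $\bar h^L_\nu(i,\theta)=\mathbb E\,h_{X_\theta}(i)=\sum_{j\le i}\Pi_{jj}$. Since $\Pi'=[L,\Pi]$,

$$\partial_\theta\bar h^L_\nu(i,\theta)=w_i(\Pi_{i+1,i}-\Pi_{i,i+1}). \tag{13}$$

The inequality $\big||x+y|-|x-y|\big|\le2\sqrt{|xy|}$ now yields

$$\Big|J_i-\int_0^t|\partial_\theta\bar h^L_\nu(i,\theta)|\,d\theta\Big|\le2t. \tag{14}$$

**Step 4: comparing bridges.** Take two bridges for the same $L$, possibly with different numbers of paths. Let $c\ge0$ be an integer. We claim that if $h_{X_\theta}\le h_{X'_\theta}+c$ at $\theta=0$ and $\theta=t$, then this inequality holds in expectation at every $\theta$.

Sample the bridges independently, and put

$$\Gamma(i,\theta)=h_{X_\theta}(i)-h_{X'_\theta}(i)-c.$$

This function is nonpositive on the boundary of $\{0,\dots,N/2\}\times[0,t]$. It changes by at most one between adjacent sites. Almost surely it also changes by at most one at each jump time.

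Suppose $\Gamma>0$ at a given point. Exchange the functions $h_{X_\theta}$ and $h_{X'_\theta}+c$ on the connected component of $\{\Gamma>0\}$ containing that point. The two functions agree along the outer boundary of this component. The result is therefore another pair of path systems with the same endpoints. The combined jumps and occupations are unchanged, and so is the product of the weights.

This operation negates $\Gamma$ at the given point. It is injective, because the exchanged region is the new component of $\{\Gamma<0\}$ through that point. Hence $\mathbb E\,\Gamma\le0$, which proves the claim.

Now let $L,L',B$ satisfy (11). Draw $(X,X')$ with probability proportional to

$$\Delta_{[\nu],X}(e^{\theta L})\ \Delta_{X,X'}(B)\ \Delta_{X',[\nu]}(e^{(t-\theta)L'}).$$

Then $|h_X-h_{X'}|\le1$. Since $Be^{(t-\theta)L'}=e^{(t-\theta)L}B$, the law of $X$ is a mixture of time-$\theta$ laws of $L$-bridges. These run from $[\nu]$ to sets $Y$ with $|h_Y-h_{[\nu]}|\le1$. The claim gives $|\mathbb Eh_X-\bar h^L_\nu|\le1$.

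In the same way, $|\mathbb Eh_{X'}-\bar h_\nu^{L'}|\le1$. Therefore $|\bar h^L_\nu-\bar h_\nu^{L'}|\le3$.

Both $L^+$ and $L^-$ are related by (11) to either matrix of the other parity. Changing $i$ by one changes a mean height by at most one. By the claim, so does changing $\nu$ by one. Consequently,

$$f(\theta)=\bar h^L_\nu(i,\theta)-\bar h^{L'}_{\nu'}(i',\theta)\quad\text{satisfies}\quad|f|\le9\ \text{ on }[0,t], \tag{15}$$

whenever $(L,\nu),(L',\nu')\in\{(L^+,\nu^+),(L^-,\nu^-)\}$ and $|i-i'|\le2$.

**Step 5: total variation.** The matrix $\Pi(t/2)$ is an orthogonal projection, and $\|L\|\le2$. So (13) and $\Pi'=[L,\Pi]$ give

$$|f^{(j+1)}(t/2)|\le8\cdot4^j\qquad(j\ge0).$$

Let $f_M$ be the Taylor polynomial of the entire function $f$ at $t/2$, of degree $M=\lceil12t\rceil+1$. On $[0,t]$,

$$|f'-f_M'|\le8\sum_{j\ge M}\frac{(2t)^j}{j!}\le16\cdot2^{-M}.$$

Thus the supremum and the total variation of $f-f_M$ are bounded by an absolute constant. By (15), $f_M$ is bounded by an absolute constant too. It has at most $M$ intervals of monotonicity, so $\int_0^t|f'|\le C(1+t)$. Combining this with (14) gives

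$$|J_i^L-J_{i'}^{L'}|\le C(1+t) \tag{16}$$

for all choices allowed in (15).

**Step 6: cancellation.** At most two diagonal entries of each $L^\pm$ depend on $\xi_l(0)$, and their derivatives are bounded. By (12), they contribute $O(t)$ to (9).

By (10), the off-diagonal entries of each $L^\pm$ depend on $\xi_l(0)$ in one of two ways. Either one entry contains $\rho_l$, or two adjacent entries contain $c_l$ and $\bar c_l$. The logarithmic derivatives with respect to $\xi_l(0)$ are

$$\partial\log\rho_l=-a_l,\qquad \partial\log c_l=\frac{1-a_l}2,\qquad \partial\log\bar c_l=-\frac{1+a_l}2.$$

For both $L^+$ and $L^-$, the coefficients of the $J_i$ are therefore bounded by one and sum to $-a_l$. These two sums cancel in (9).

What remains is a bounded combination of differences $J_i^L-J_{i'}^{L'}$ with $|i-i'|\le2$. By (16), it is $O(1+t)$. No constant depends on $N$ or on the initial data. ∎
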